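\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Three replicates are necessary and sufficient for nonparametric one-factor quantile regression: identification, testing and the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a time series regression in which $k$ replicates of the response are drawn, at each of $n$ time points, from a latent quantile function $\mu(\tau,X_t)+\sigma(\tau,X_t)e_t$. Both functions and the law of the shock $e_t$ are unknown. Methods that smooth sample quantiles need $k\to\infty$. Under moment conditions, and without smoothness in $\tau$, we show that three replicates identify the model, that four distinguish it from every other law of a random distribution, and that neither number can be lowered. With $r$ shocks and loadings that satisfy a generic rank condition, the sharp numbers are $2r+1$ and $2r+2$. We then consider one shock, bounded responses and a nonnegative $\sigma$ whose integral is bounded below. The minimax Wasserstein risk for the law of the latent quantile function is of constant order for $k\leqslant2$ and of exact order $1/\log n$ throughout $3\leqslant k\leqslant\log n$. The same order is minimax for $\mu$ at every fixed $k\geqslant3$. The rate is attained with dependent covariates under a H\"older condition and a recurrence condition. With four replicates it is attained by a convex procedure that does not impose the model, and the model can be tested consistently against all bounded alternatives.
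\end{abstract}

\section{Introduction}

Many environmental records contain several values of a response for each value of a covariate. They have the form $(X_t,Y_{t1},\ldots,Y_{tk})$, where the responses at time $t$ share a distribution $F_t$. The wind speeds of the cyclones in one season are a standard example \citep{elsner}. Interest lies in the quantiles of $F_t$, which depend on the covariate $X_t$ and also on unobserved conditions specific to that time. The record gets longer every year, but the number of cyclones in a season stays small.

Linear quantile models for such data can be fitted as in \citet{kb} or \citet{js}. \citet{dj} removed linearity. They modelled the sample quantile at a given level as $\mu(X_t)+\sigma(X_t)e_t$ and estimated both functions by kernel smoothing, assuming that the number of replicates diverges. Growing groups are also assumed in grouped quantile regression \citep{clp,mp} and in Wasserstein regression \citep{zm}. If the latent distributions are unrestricted, this cannot be avoided. \citet{peng} show that the mean quantile function is then unidentified for every fixed $k$, and restore identification through parametric assumptions. \citet{bhp} find the minimax risk, which stays bounded away from zero for fixed $k$ even when all densities are smooth.

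We ask how many replicates are needed when the equation of \citet{dj} is imposed on the latent quantiles, at all levels and with a common shock:
\begin{equation}\label{eq:model}
F_t^{-1}(\tau)=\mu(\tau,X_t)+\sigma(\tau,X_t)^\top e_t,\qquad 0<\tau<1,\quad e_t\in\R^r .
\end{equation}
Our main case is $r=1$. The model remains nonparametric, and a shock may move the upper quantiles much more than the centre. At a fixed covariate value, it says that $F_t$ lies on an unknown Wasserstein geodesic, as in geodesic principal component analysis \citep{bigot}. We obtain three results.

First, under moment conditions, three replicates identify the one-factor model. Four determine it among all laws of a random distribution, so that the factor structure can be checked from the data. For $r\geqslant2$ and generic loadings, the numbers are $2r+1$ and $2r+2$. All these numbers are sharp in their classes. Second, we find the minimax rate for one factor, bounded responses and $\sigma\geqslant0$ with integral bounded below. It is $1/\log n$, and for estimating the law of $F_t$, three replicates are as good in order as $\log n$ replicates. Third, with four replicates, an estimator that makes no use of \eqref{eq:model} attains this rate on the same class.

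Identification from a few repeated measurements has a long history. \citet{kot} treated additive shocks, which correspond to constant $\sigma$. \citet{hs} identify general latent variable models from three measurements by assuming completeness, that is, injectivity of certain integral operators. \citet{ab} apply this to quantile models, and \citet{kt} study a level-dependent loading at two quantile levels. For mixtures of $m$ arbitrary distributions, \citet{vs} prove that $2m-1$ replicates give identification and that $2m$ give uniqueness among all finite mixtures; see also \citet{teicher} and \citet{amr}. Our counts agree with theirs when $m=r+1$, but the shock may be continuous. We derive completeness from the model, and pass from completeness to uniqueness by the flat extension idea of \citet{cf}. The hardest step is quantitative. Logarithmic rates are familiar in deconvolution with unknown noise \citep{gll}, but a level-dependent $\sigma$ destroys the convolution structure. We replace Fourier inversion by an argument on the approximate rank of Hankel matrices.

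The paper is arranged as follows. Section~\ref{sec:methods} gives the assumptions, the estimator and the main theorems. Section~\ref{sec:opt} shows that the replicate counts and the rate are optimal. Section~\ref{sec:app} applies the results to specification testing, and Section~\ref{sec:concl} lists what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Methodology}\label{sec:methods}

\subsection{Notations and existing results}

A \emph{mixing law} $\Pi$ is the law of a random distribution function $F$ on $\R$. We write $q=F^{-1}$, $Fg=\int g\,dF$ and $m_p=m_p(F)=\int y^p\,dF(y)$. The law of $k$ replicates is $V_k(\Pi)=\int F^{\otimes k}\,d\Pi$. The mean and variance functions of $\Pi$ are $\mu_\Pi(\tau)=\E q(\tau)$ and $\sigma^2_\Pi(\tau)=\operatorname{Var}q(\tau)$. Expectation under a second law $\Pi'$ is written $\E'$.

Let $\B$ be the set of mixing laws under which $F$ is supported in $[-1,1]$. Put
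\[
W(F,F')=\int_0^1|q-q'|\,d\tau,\qquad \W(\Pi,\Pi')=\inf\E\, W(F,F'),
\]
where the infimum is over couplings of $F\sim\Pi$ and $F'\sim\Pi'$. The space $(\B,\W)$ is compact, and on it
\begin{equation}\label{eq:meanvar}
\norm{\mu_\Pi-\mu_{\Pi'}}_1\leqslant\W(\Pi,\Pi'),\qquad \norm{\sigma^2_\Pi-\sigma^2_{\Pi'}}_1\leqslant4\W(\Pi,\Pi').
\end{equation}
For $\alpha\in\{0,1,\ldots\}^k$, let $|\alpha|=\sum_j\alpha_j$, and let $M_\alpha(\Pi)=\E\prod_jm_{\alpha_j}$ be the corresponding mixed moment of $V_k(\Pi)$. On $\B$, we measure the observable difference between two laws by
\[
\Delta_k(\Pi,\Pi')=\sum_\alpha2^{-|\alpha|}\,|M_\alpha(\Pi)-M_\alpha(\Pi')| ,
\]
which is nondecreasing in $k$. The following is the benchmark for unrestricted mixing laws. It is not used in our proofs.

\begin{theorem}[Due to \citet{bhp}]\label{thm:known}
Suppose that $n\geqslant2$ independent groups of $k$ replicates are observed. The minimax risk over $\B$ for estimating $\mu_\Pi$ in the $L^2$ norm is of order $n^{-1/2}+k^{-1/2}+\{k\log(2n)\}^{-1/4}$.
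\end{theorem}

\subsection{Main assumptions and proposed method}

Let $X_t\in\R^d$, and let $\F_t$ be generated by $X_1,\ldots,X_t$ together with all distributions and responses before time $t$.

\begin{assumption}\label{a:sampling}
Given $\F_t$, the distribution $F_t$ has law $\Pi_{X_t}$. Given $\F_t$ and $F_t$, the responses $Y_{t1},\ldots,Y_{tk}$ are independent with distribution $F_t$.
\end{assumption}

The first part holds in \eqref{eq:model} when the $e_t$ have a common law and $e_t$ is independent of $\F_t$. Identification at a covariate value $x$ means recovering $\Pi_x$ from $V_k(\Pi_x)$, so we drop $x$ for now.

\begin{assumption}\label{a:factor}
Under $\Pi$, the quantile function is $q(\tau)=\mu(\tau)+\sigma(\tau)^\top e$, where $e\in\R^r$ has mean zero and identity covariance. The functions $\mu,\sigma_1,\ldots,\sigma_r$ belong to $L^p(0,1)$ for all $p<\infty$, and $\E\exp(c\norm e)<\infty$ for some $c>0$.
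\end{assumption}

Neither $F$ nor $e$ needs a density, and the loadings may jump, vanish or change sign. Let $\M_1$ be the class of all laws satisfying Assumption~\ref{a:factor} with $r=1$.

Several factors require one more condition. Let $U_{(1)}\leqslant\cdots\leqslant U_{(r)}$ be uniform order statistics. For a polynomial $g$ in $r$ variables, define
\[
(\T_\sigma g)(\xi)=\E\,g\big(\sigma(U_{(1)})^\top\xi,\ldots,\sigma(U_{(r)})^\top\xi\big),\qquad\xi\in\R^r .
\]
This operator maps the homogeneous polynomials of degree $D$ into themselves. Call $\sigma$ \emph{regular} if the determinant $d_D(\sigma)$ of that restriction is nonzero for every $D\geqslant1$. Regularity is unaffected by an invertible linear change of the factors, and it involves neither $\mu$ nor the law of $e$. For $r\geqslant2$, let $\M_r$ be the class of laws satisfying Assumption~\ref{a:factor} with regular $\sigma$.

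\begin{theorem}\label{thm:ident}
Let $r\geqslant1$ and $\Pi\in\M_r$.
\begin{itemize}
\item[(a)] If $\Pi'\in\M_r$ and $V_{2r+1}(\Pi')=V_{2r+1}(\Pi)$, then $\Pi'=\Pi$.
\item[(b)] If $\Pi'$ is any mixing law and $V_{2r+2}(\Pi')=V_{2r+2}(\Pi)$, then $\Pi'=\Pi$.
\end{itemize}
\end{theorem}

In particular, the mean and variance functions are identified at every level, including levels far beyond $1-1/k$. The next theorem makes precise the sense in which regularity is generic.

\begin{theorem}\label{thm:generic}
For every $r$ there is $\sigma^*\in C^\infty([0,1];\R^r)$ with the following property. If the components of $\sigma$ belong to every $L^p$, $p<\infty$, then $\sigma+\varepsilon\sigma^*$ is regular for all but countably many $\varepsilon\in\R$. For $r=2$, every such $\sigma$ of the form $(1,\psi)^\top$, with $\psi$ nondecreasing and not constant, is regular.
\end{theorem}

For rates we take one factor with nonnegative loading, in line with the positive scale function of \citet{dj}. For $0<\kappa\leqslant1$, let
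\[
\M_\kappa^+=\Big\{\Pi\in\M_1\cap\B:\ \sigma\geqslant0,\ \int_0^1\sigma(\tau)\,d\tau\geqslant\kappa\Big\}.
\]

\begin{theorem}\label{thm:stable}
Let $\Pi\in\M^+_\kappa$ and $0<\delta\leqslant1/2$. Suppose that either
\begin{itemize}
\item[(a)] $\Pi'\in\M^+_\kappa$ and $\Delta_3(\Pi,\Pi')\leqslant\delta$, or
\item[(b)] $\Pi'\in\B$ and $\Delta_4(\Pi,\Pi')\leqslant\delta$.
\end{itemize}
Then $\W(\Pi,\Pi')\leqslant C/\log(1/\delta)$, where $C$ depends only on $\kappa$.
\end{theorem}

We now return to the time series and fix a covariate value $x$. Let $b_n=n^{-\lambda}$ and $N=\lceil n^\lambda\rceil$ for some $0<\lambda\leqslant1$.

\begin{assumption}\label{a:local}
There are $\gamma,C_0>0$ such that $\Pi_{x'}\in\B$ and $\W(\Pi_{x'},\Pi_x)\leqslant C_0\norm{x'-x}^\gamma$ for all $x'$. The probability that fewer than $N$ of $X_1,\ldots,X_n$ lie within $b_n$ of $x$ is at most $C_0/\log n$.
\end{assumption}

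Stationarity is not required. If the number of visits to the ball of radius $b$ around $x$ has mean at least $cnb^d$ and variance $O(n)$, then Chebyshev's inequality gives the second condition with $\lambda=1/(2d+2)$.

Let $I_t$ indicate that $t$ is one of the first $N$ times at which $\norm{X_t-x}\leqslant b_n$. Define
\begin{equation}\label{eq:est}
\hat M_\alpha=\frac1N\sum_{t=1}^nI_t\prod_{j=1}^kY_{tj}^{\alpha_j},\qquad
\hat\Delta(\Pi)=\sum_\alpha2^{-|\alpha|}\,|M_\alpha(\Pi)-\hat M_\alpha| .
\end{equation}
The proposed estimator $\hat\Pi$ minimizes $\hat\Delta$, to within $1/n$, over a class $\mathcal C\subseteq\B$.

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{a:sampling} and \ref{a:local} hold, with $k$ fixed and $n\geqslant2$.
\begin{itemize}
\item[(a)] Let $\Pi_x\in\M^+_\kappa$. If $k\geqslant3$ and $\mathcal C=\M^+_\kappa$, or if $k\geqslant4$ and $\mathcal C=\B$, then $\E\,\W(\hat\Pi,\Pi_x)\leqslant C/\log n$. The constant depends only on $\kappa,k,\lambda,\gamma,C_0$.
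\item[(b)] If $\Pi_x\in\M_r$ for some $r$ with $2r+2\leqslant k$, and $\mathcal C=\B$, then $\W(\hat\Pi,\Pi_x)\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{corollary}
Under the conditions of Theorem~\ref{thm:est}(a), $\mu_{\hat\Pi}$ and $\sigma^2_{\hat\Pi}$ estimate $\mu(\cdot,x)$ and $\sigma^2(\cdot,x)$ with expected $L^1$ error $O(1/\log n)$.
\end{corollary}

The corollary is immediate from \eqref{eq:meanvar}. It implies an $L^2$ error of order at most $(\log n)^{-1/2}$. By Theorem~\ref{thm:known}, reaching that accuracy over $\B$ takes on the order of $\log n$ replicates.

\subsection{Implementation}

The moment $M_\alpha$ is linear in $\Pi$ and $|\alpha|$-Lipschitz with respect to $\W$. Hence $\hat\Delta$ is convex and continuous, and $\hat\Pi$ can be chosen measurably from a fixed countable dense subset of $\mathcal C$. When $\mathcal C=\B$, the problem is convex and the number of factors is not an input. It becomes a linear programme if the sum is truncated and $F$ is restricted to a finite grid of distributions. The grid may be large, and we make no claim about running time.

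\section{Optimality}\label{sec:opt}

The first result shows that the counts in Theorem~\ref{thm:ident} cannot be lowered, and that finite moments of the shock are not enough.

\begin{theorem}\label{thm:sharp}
Let $r\geqslant1$ and $k\geqslant1$. Each of the following holds for some pair $\Pi,\Pi'$ with different mean functions.
\begin{itemize}
\item[(a)] Both laws lie in $\M_r\cap\B$, and $V_{2r}(\Pi)=V_{2r}(\Pi')$.
\item[(b)] $\Pi\in\M_r\cap\B$, the law $\Pi'\in\B$ has no $r$-factor representation, and $V_{2r+1}(\Pi)=V_{2r+1}(\Pi')$.
\item[(c)] Both laws satisfy Assumption~\ref{a:factor} with one factor, except that $e$ is only required to have all moments finite, and $V_k(\Pi)=V_k(\Pi')$.
\end{itemize}
\end{theorem}

For the rate it suffices to consider $n$ independent groups with law $V_k(\Pi)$, which is the case $X_t\equiv x$. Define
\[
R_{n,k}=\inf_{\tilde\Pi}\sup_{\Pi\in\M^+_\kappa}\E\,\W(\tilde\Pi,\Pi),\qquad
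R^\mu_{n,k}=\inf_{\tilde\mu}\sup_{\Pi\in\M^+_\kappa}\E\norm{\tilde\mu-\mu_\Pi}_1,
\]
where the infima are over all estimators.

\begin{theorem}\label{thm:minimax}
Let $0<\kappa\leqslant1/20$. If $k\leqslant2$, both risks are at least $1/6$ for every $n$. There are $c,C>0$, depending only on $\kappa$, such that for all large $n$ and all $3\leqslant k\leqslant\log n$,
\[
\frac c{\log n}\leqslant R_{n,k}\leqslant\frac C{\log n},\qquad
\frac c{\sqrt k\,\log n}\leqslant R^\mu_{n,k}\leqslant\frac C{\log n}.
\]
\end{theorem}

The lower bound for $R_{n,k}$ uses two laws with the same $\mu$ and $\sigma$. Thus three replicates with unknown $\mu$ and $\sigma$ give the same worst-case order as $\log n$ replicates with both functions known.

\section{Application to specification testing}\label{sec:app}

The one-factor structure is a restriction on latent quantities. Theorem~\ref{thm:ident}(b) shows that it is nevertheless a property of the law of four replicates. Consider the test that rejects $H_0:\Pi_x\in\M_1$ when
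\[
\inf_{\Pi\in\M_1\cap\B}\hat\Delta(\Pi)>1/\log n .
\]

\begin{corollary}\label{cor:test}
Let Assumptions~\ref{a:sampling} and \ref{a:local} hold with a fixed $k\geqslant4$. The rejection probability tends to $0$ under $H_0$, and to $1$ for every fixed $\Pi_x\in\B\setminus\M_1$. If $k\leqslant3$, no test has both properties.
\end{corollary}

\section{Concluding remarks}\label{sec:concl}

When one light-tailed shock drives all quantile levels, a growing number of replicates is unnecessary. Three identify the model, and for bounded responses a fourth allows it to be tested. The worst-case rate is slow, and Theorem~\ref{thm:minimax} shows that a faster one requires further assumptions or more replicates.

Some questions remain open. We do not know whether regularity can be dropped from Theorem~\ref{thm:ident} when $r\geqslant2$. For several factors, and for a single loading that changes sign, we have proved consistency without a rate. The two bounds for $R^\mu_{n,k}$ differ by $\sqrt k$ when $k$ grows. We have also not studied the estimator numerically.

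\section{Proofs}\label{sec:proofs}

\subsection{Identification}

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in the variables $F(y)$, $y\in\R$, and let $H_j(\Pi)$ be its closure in $L^2(\Pi)$. Expectations of elements of $\mathcal P_j$ are determined by $V_j(\Pi)$. The map $g\mapsto\int g\,dF^{\otimes j}$ is a contraction from $L^2(V_j(\Pi))$ to $L^2(\Pi)$, and orthant indicators span a dense subspace of its domain. Its range therefore lies in $H_j(\Pi)$. Call $\Pi$ \emph{$j$-complete} if $H_j(\Pi)=L^2(\Pi)$.

\begin{lemma}\label{lem:complete}
Every $\Pi\in\M_r$ is $r$-complete.
\end{lemma}

\begin{proof}
Polynomials in $e$ are dense among the square-integrable functions of $e$. Indeed, if $h$ is orthogonal to them, then $t\mapsto\E[h(e)\exp(it^\top e)]$ is analytic in a tube around $\R^r$ and all its derivatives vanish at $0$. So it suffices to show that $H_r(\Pi)$ contains every polynomial in $e$.

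Suppose that $\sigma$ is regular. Because $q$ is nondecreasing, the order statistics of $r$ replicates can be written as $Y_{(j)}=\mu(U_{(j)})+\sigma(U_{(j)})^\top e$, with the $U_{(j)}$ independent of $e$. Let $g$ be homogeneous of degree $D$. Then $g(Y_{(1)},\ldots,Y_{(r)})$ is square integrable, and its conditional expectation given $e$ is $(\T_\sigma g)(e)$ plus a polynomial of lower degree. Induction on $D$ gives all polynomials. (For $D=1$ these statistics are the L-moments of \citet{hosking}.)

Now let $r=1$ with arbitrary $\sigma$. If $\sigma=0$ almost everywhere, then $\Pi$ is a point mass and there is nothing to prove. Otherwise, after a change of sign, $\{\sigma>0\}$ has positive measure. Let $I$ be the interior of the convex hull of the support of $e$, so that $0\in I$. The function $q_\xi=\mu+\xi\sigma$ is nondecreasing for all $\xi\in\bar I$, since the set of such $\xi$ is closed and convex. Put $S_u=\{q_\xi(u):\xi\in I\}$.

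If $\sigma(u)>0\geqslant\sigma(v)$, then $S_u$ and $S_v$ are disjoint. To see this when $u<v$, take $\xi,\xi'\in I$ and choose $\xi''\in I$ above both. Then
\[
q_\xi(u)<q_{\xi''}(u)\leqslant q_{\xi''}(v)\leqslant q_{\xi'}(v).
\]
When $u>v$, choose $\xi''$ below both, and the inequalities reverse.

The open set $\bigcup_{\sigma(u)>0}S_u$ has countably many components. For one of them, say $O$, the set $\Lambda=\{u:\mu(u)\in O\}$ has positive measure. If $u\in\Lambda$, then $\sigma(u)>0$ and $S_u\subseteq O$. If $u\notin\Lambda$, then the interval $S_u$ misses $O$. Let $\rho$ be the nearest-point projection of $\R$ onto $\bar O$. It follows that
\[
\rho(q_\xi(u))=\rho(\mu(u))+\xi\,\sigma(u)\ind\{u\in\Lambda\}
\]
for $\xi\in I$, and by continuity for $\xi\in\bar I$. Hence $\int\rho^p\,dF\in H_1(\Pi)$ is a polynomial in $e$ of degree exactly $p$, for every $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
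Let $K_y$ and $K'_y$ denote multiplication by $F(y)$ on $L^2(\Pi)$ and $L^2(\Pi')$.

(a) We use only that both laws are $r$-complete. Inner products on $\mathcal P_r$ agree under the two laws. The identity on $\mathcal P_r$ therefore extends to a unitary map $J:L^2(\Pi)\to L^2(\Pi')$ with $J1=1$. Equality of $V_{2r+1}$ gives $\langle K_yv,w\rangle=\langle K'_yJv,Jw\rangle$ for $v,w\in\mathcal P_r$, and so $JK_y=K'_yJ$. Consequently $\E[F(y_1)\cdots F(y_l)]=\langle K_{y_1}\cdots K_{y_l}1,1\rangle$ is the same under both laws, for every $l$. These moments determine the law of $F$.

(b) Inner products now agree on $\mathcal P_{r+1}$. Each element of $\mathcal P_{r+1}$ is at distance zero from $\mathcal P_r$ under $\Pi$, hence also under $\Pi'$. Thus $H_r(\Pi')$ is invariant under every $K'_y$. It contains $1$, so it contains $\bigcup_j\mathcal P_j$, which is dense in $L^2(\Pi')$. Therefore $\Pi'$ is $r$-complete, and the argument for (a) applies.
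\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We first show that the loadings $\sigma^0_l(\tau)=\ind\{(l-1)/r<\tau\leqslant l/r\}$ are regular. Suppose that $\T_{\sigma^0}g=0$, and fix $y_1<\cdots<y_r$. For a probability vector $w$, let $h(w)$ be the expectation of $g$ at an ordered sample of size $r$ from $\sum_iw_i\delta_{y_i}$. This is a homogeneous polynomial of degree $r$, in which $w_1\cdots w_r$ has coefficient $r!\,g(y_1,\ldots,y_r)$.

If every $rw_i$ is an integer, then $h(w)=(\T_{\sigma^0}g)(\xi)=0$, where $\xi$ lists each $y_i$ exactly $rw_i$ times, in nondecreasing order. A polynomial of degree $r$ on the simplex is determined by its values at these points: their number equals the dimension of the space, and the products $\prod_i\binom{rw_i}{n_i}$ with $\sum_in_i=r$ form a Lagrange basis. Hence $h=0$. So $g$ vanishes on an open set, and $g=0$.

By H\"older's inequality, $d_D$ is continuous on $(L^D)^r$. It is also homogeneous, and polynomial on every finite-dimensional subspace. Approximating $\sigma^0$ shows that $\{d_D\neq0\}$ is a nonempty open subset of $C^\infty([0,1];\R^r)$. Restricting $d_D$ to lines through one of its points shows that it is dense. Baire's theorem now gives a smooth regular $\sigma^*$. For any $\sigma$, the polynomial $\varepsilon\mapsto d_D(\sigma+\varepsilon\sigma^*)$ has leading coefficient $d_D(\sigma^*)\neq0$, so it has finitely many zeros. Taking the union over $D$ proves the first claim.

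For $\sigma=(1,\psi)^\top$, the operator $\T_\sigma$ maps $y_1^i(y_2-y_1)^j$ to $\E[\{\psi(U_{(2)})-\psi(U_{(1)})\}^j]\,\xi_1^i\xi_2^j$ plus terms of lower degree in $\xi_1$. Its matrix is triangular with positive diagonal.
\end{proof}

\subsection{Stability and estimation}

For $\beta\geqslant2$, call polynomials $(P_p)_{p\geqslant0}$ a \emph{$\beta$-system} if $P_p$ has degree $p$, its leading coefficient is at least $1$, and the absolute values of its coefficients sum to at most $\beta^p$. For $D\geqslant1$, let $T_D$ be the triangular matrix whose columns are the coefficient vectors of $P_0,\ldots,P_D$. Then $\norm{T_D}\leqslant(2\beta)^D$ and $\det T_D\geqslant1$. Since the determinant is the product of the singular values, for every $t>0$,
\begin{equation}\label{eq:sv}
\norm{T_D^{-1}}\leqslant(2\beta)^{D^2},\qquad
\#\{\text{singular values of }T_D\text{ below }e^{-t}\}\leqslant\frac{2D^2\log(2\beta)}t .
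\end{equation}
The first bound is too weak to give the sharp rate. The second says that only a few directions are badly conditioned, and the next lemma exploits this.

\begin{lemma}\label{lem:prop}
Let $(P_p)$ be a $\beta$-system and let $L>0$. Let $\V$ be a set of linear functionals on polynomials in $z$, with the following properties.
\begin{itemize}
\item[(i)] $|\nu(z^p)|\leqslant\min\{2^{p-1},\ \beta^{(p+1)^2}e^{-L}\}$ for all $\nu\in\V$ and $p\geqslant0$.
\item[(ii)] For each integer $1\leqslant D\leqslant L/\beta$, every member of $\V$ is a linear combination of $D$-simple members of $\V$, with coefficients whose absolute values sum to at most $\beta D$. Here $\nu$ is called $D$-simple if the matrix $(\nu(P_iP_j))_{0\leqslant i,j\leqslant D}$ is within $\beta^De^{-L}$, in operator norm, of a matrix of rank at most $\beta(1+D^2/L)$.
\end{itemize}
Then $|\nu(z^p)|\leqslant C^{p+1}e^{-cL}$ for all $\nu\in\V$ and $p\geqslant0$, where $c,C>0$ depend only on $\beta$.
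\end{lemma}

\begin{proof}
Constants depend only on $\beta$. By (i), we may assume that $L$ is large. The series $\Phi_\nu(w)=\sum_p\nu(z^p)w^p$ is bounded by $1$ on $|w|\leqslant1/4$. Split it at $p=c_1\sqrt L$, with $c_1$ small, and use the two bounds in (i). This shows that $|\Phi_\nu|\leqslant e^{-c_0L}$ on $|w|\leqslant e^{-\sqrt L}$, for some $c_0\in(0,1/2]$. For $s\geqslant2$, define
\[
\psi(s)=\min\Big\{c_0L,\ -\log\sup_{\nu\in\V}\sup_{|w|\leqslant e^{-s}}|\Phi_\nu(w)|\Big\}\geqslant0 .
\]
Then $\psi(s)=c_0L$ for $s\geqslant\sqrt L$, and Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|\nu(z^p)|\leqslant e^{ps-\psi(s)}.
\end{equation}
We claim that there are constants $s_1,C_1$ such that
\begin{equation}\label{eq:step}
\psi(2s)\geqslant\psi(4s)-C_1L/s,\qquad s_1\leqslant s\leqslant\sqrt L .
\end{equation}
Given the claim, put $s_*=\max(s_1,4C_1/c_0)$ and sum \eqref{eq:step} over all $s=2^js_*\leqslant\sqrt L$, $j\geqslant0$. The total loss is at most $2C_1L/s_*$. Hence $\psi(2s_*)\geqslant c_0L/2$, and the lemma follows from \eqref{eq:cauchy}.

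To prove \eqref{eq:step}, let $D=\lceil L/s\rceil$, so that $\sqrt L\leqslant D\leqslant2L/s\leqslant L/\beta$ when $s_1$ is large. Take a $D$-simple $\nu\in\V$, and let $H=(\nu(z^{i+j}))_{0\leqslant i,j\leqslant D}$. Then $T_D^\top HT_D=G+E$, where $G$ has rank at most $CD^2/L$ and $\norm E\leqslant\beta^De^{-L}$. By \eqref{eq:sv}, we can write $T_D^{-1}=S+S'$ with $\norm S\leqslant e^{L/8}$ and $\operatorname{rank}S'\leqslant CD^2/L$. Therefore $H-S^\top ES$ has rank at most $m$, for an integer $m$ with
\[
1\leqslant m\leqslant CD^2/L\leqslant 4CL/s^2 .
\]
If $s_1$ is large enough, then $m\leqslant D$ and $\norm{S^\top ES}\leqslant e^{-L/2}$. The first $m+1$ columns of $H-S^\top ES$ are linearly dependent. So there are $g_0,\ldots,g_m$ with $\sum_i|g_i|=1$ and
\[
\Big|\sum_{i=0}^mg_i\,\nu(z^{i+j})\Big|\leqslant e^{-L/2},\qquad0\leqslant j\leqslant D .
\]

Put $Q(w)=\sum_ig_iw^{m-i}$, and consider the coefficient of $w^l$ in $Q\Phi_\nu$. For $l<m$ its modulus is at most $e^{4sm-\psi(4s)}$, by \eqref{eq:cauchy}. For $m\leqslant l\leqslant m+D$ it is at most $e^{-L/2}$. For larger $l$ it is at most $2^l$. Since $(2e^{-s})^D\leqslant e^{-L/2}$,
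\[
|Q\Phi_\nu|\leqslant6e^{4sm-\psi(4s)}\qquad\text{on }|w|=e^{-s}.
\]
Mahler's inequality says that the absolute coefficients of a polynomial of degree at most $m$ sum to at most $2^m$ times the geometric mean of its modulus on the unit circle. Applied to $Q(e^{-s}w)$, it shows that the average of $\log|Q|$ on $|w|=e^{-s}$ is at least $-m(s+\log2)$. The average of $\log|\Phi_\nu|$ on that circle is therefore at most $7sm-\psi(4s)$.

The function $\log|\Phi_\nu|$ is subharmonic and nonpositive in the disc. The lower bound for the Poisson kernel thus gives, for $|w|\leqslant e^{-2s}$,
\[
\log|\Phi_\nu(w)|\leqslant\frac{1-e^{-s}}{1+e^{-s}}\{7sm-\psi(4s)\}\leqslant-\psi(4s)+7sm+2e^{-s}L .
\]
By (ii), the same bound holds for every member of $\V$ after adding $\log(\beta D)$. Each of the three error terms is at most $CL/s$, which proves \eqref{eq:step}.
\end{proof}

The next lemma is a version of a standard moment comparison \citep{kv}, in which only one of the two distributions has bounded support.

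\begin{lemma}\label{lem:moments}
Let $D\geqslant2$ be even. Let $F$ be supported in $[-1,1]$, and let $G$ be any distribution with $|m_p(F)-m_p(G)|\leqslant\varepsilon$ for $p\leqslant D$. Then $W(F,G)\leqslant C/D+C^D\varepsilon$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $h$ be $1$-Lipschitz with $h(0)=0$. Jackson's theorem gives a polynomial $P$ of degree at most $D$ with $|h-P|\leqslant C/D$ on $[-4,4]$. Since $P$ is bounded there, its coefficients are at most $C^D$, and Chebyshev's growth bound gives $|P(y)|\leqslant C(y/2)^D$ for $|y|\geqslant4$. Hence $|h-P|\leqslant C/D+C(y/2)^D$ on $\R$. Integrate against $F$ and $G$, use $m_D(G)\leqslant1+\varepsilon$, and take the supremum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Constants depend only on $\kappa$. Put $B=\sigma/\int\sigma$ and $A=\mu-B\int\mu$. Under $\Pi$ we have $q=A+Bm_1$. Since $\sigma\leqslant1$, we have $|A|+B\leqslant3/\kappa$, and also $B\geqslant0$ and $\int B=1$. By Jensen's inequality, the polynomials
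\[
P_p(z)=\int_0^1(A+Bz)^p\,d\tau
\]
form a $(3/\kappa)$-system. They satisfy $P_0=1$, $P_1=z$ and, under $\Pi$, $m_p=P_p(m_1)$. Let $T$ be the linear bijection $y^p\mapsto P_p$, so that $Fg=(Tg)(m_1)$ under $\Pi$. Let $\pi$ and $\pi'$ be the laws of $m_1$ under $\Pi$ and $\Pi'$. For $g=\sum_lc_ly^l$, write $[g]=\sum_l2^l|c_l|$. If $\Delta_k(\Pi,\Pi')\leqslant\delta$, then
\begin{equation}\label{eq:transfer}
\Big|\E\prod_{j=1}^kFg_j-\E'\prod_{j=1}^kFg_j\Big|\leqslant\delta\prod_{j=1}^k[g_j].
\end{equation}
We shall prove, in both cases, that
\begin{equation}\label{eq:key}
\E'|m_p-P_p(m_1)|+|\E m_1^p-\E'm_1^p|\leqslant C^{p+1}\delta^c,\qquad p\geqslant0 .
\end{equation}

This suffices. Let $G_z$ be the law of $A(U)+B(U)z$, with $U$ uniform. Its moments are $P_p(z)$, and $W(G_z,G_{z'})\leqslant|z-z'|$. Couple $F\sim\Pi$ and $F'\sim\Pi'$ so that their means are optimally coupled. Since $F=G_{m_1(F)}$, Lemma~\ref{lem:moments} and \eqref{eq:key} give
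\[
\W(\Pi,\Pi')\leqslant W(\pi,\pi')+\E'\,W(G_{m_1(F')},F')\leqslant C/D+C^D\delta^c .
\]
For small $\delta$, take $D$ to be an even integer near a small multiple of $\log(1/\delta)$. For other $\delta$, use $\W\leqslant2$.

\medskip\noindent\emph{Case (a).} Define $P'_p$ and $T'$ from $\Pi'$ in the same way. Write $\delta=e^{-8L}$, and let $\tilde\pi=\pi'+e^{-2L}dz$ on $[-1,1]$. For a polynomial $g$, define a norm and a functional by
\[
\norm g_*=\norm{T'g}_{L^2(\tilde\pi)}+e^{-4L}[g],\qquad
\nu_g(h)=\E[h(m_1)Fg]-\E'[h(m_1)Fg].
\]
We check that $\V=\{\nu_g/6:\norm g_*\leqslant1\}$ satisfies Lemma~\ref{lem:prop} for a large $\beta$.

\emph{Condition (i).} Let $\norm g_*\leqslant1$. Then $\E'(Fg)^2\leqslant1$, and $\E(Fg)^2\leqslant2$ by \eqref{eq:transfer}. Hence $|\nu_g(z^p)|\leqslant3$. Next, put $f_p=T^{-1}z^p$, so that $[f_p]\leqslant C^{(p+1)^2}$ by \eqref{eq:sv}. The variable $R_p=Ff_{p+1}-m_1\,Ff_p$ vanishes under $\Pi$. Under $\Pi'$ it equals $Fh_p$, where
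\[
h_p=T'^{-1}(T'f_{p+1}-z\,T'f_p),\qquad[h_p]\leqslant C^{(p+1)^2}.
\]
The product $R_p\,Fh_p$ involves only three replicates. So \eqref{eq:transfer} gives
\[
\E'R_p^2=\E'[R_p\,Fh_p]-\E[R_p\,Fh_p]\leqslant C^{(p+1)^2}\delta .
\]
Since $f_0=1$ and $|m_1|\leqslant1$, it follows that $\norm{Ff_p-m_1^p}_{L^2(\Pi')}\leqslant C^{(p+1)^2}\sqrt\delta$. Therefore
\[
|\nu_g(z^p)|\leqslant\big|\E[Ff_p\,Fg]-\E'[Ff_p\,Fg]\big|+\big|\E'[(Ff_p-m_1^p)Fg]\big|\leqslant C^{(p+1)^2}e^{-4L}.
\]

\emph{Condition (ii).} Let $1\leqslant D\leqslant L/\beta$ and $K=2D+1$. Let $\mathcal E$ be the space of polynomials of degree at most $2D$, with the inner product and norm of $L^2(\tilde\pi)$. Take the $K$-point Gauss quadrature for $\tilde\pi$, with nodes $z_a$ and weights $\omega_a$. The normalized Lagrange polynomials $\ell_1,\ldots,\ell_K$ form an orthonormal basis of $\mathcal E$, and
\begin{equation}\label{eq:gauss}
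\langle h,\ell_a\rangle=\sqrt{\omega_a}\,h(z_a),\qquad h\in\mathcal E .
\end{equation}

Let $\mathcal G\subseteq\mathcal E$ be spanned by the left singular vectors of $T'_{2D}$ whose singular values are at least $e^{-L}$. By \eqref{eq:sv}, its codimension $n_0$ is at most $CD^2/L$. The coefficients of $v\in\mathcal E$ are at most $C^D\norm v_{L^2[-1,1]}\leqslant C^De^L\norm v$. For $v\in\mathcal G$, this gives $[T'^{-1}v]\leqslant C^De^{2L}\norm v$. So, if $\beta$ is large,
\begin{equation}\label{eq:good}
\norm{T'^{-1}v}_*\leqslant2\norm v,\qquad v\in\mathcal G .
\end{equation}

In the basis $(\ell_a)$, the space $\mathcal G$ is the kernel of an $n_0\times K$ matrix of rank $n_0$. Choose a set $S$ of $n_0$ columns with the largest absolute determinant, taking $S$ empty if $n_0=0$. By Cramer's rule, for each $a\notin S$ there is
\[
v_a=\ell_a+\sum_{b\in S}c_{ab}\ell_b\in\mathcal G,\qquad|c_{ab}|\leqslant1 .
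\]
Given $\norm g_*\leqslant1$, put $g_a=\langle T'g,\ell_a\rangle\,T'^{-1}v_a$ for $a\notin S$, and $g_0=g-\sum_{a\notin S}g_a$. By \eqref{eq:good} and Bessel's inequality, $\sum_{a\notin S}\norm{g_a}_*\leqslant2K$. The norms of all the pieces, including $g_0$, thus sum to at most $5K$. The image under $T'$ of each piece is orthogonal to all but at most $n_0+1$ of the $\ell_a$.

It remains to show that a piece $f$, rescaled so that $\norm f_*=1$, gives a $D$-simple functional. Put $v=T'f$. For $i,j\leqslant D$, the three-replicate bound \eqref{eq:transfer} gives
\[
\E[P_i(m_1)P_j(m_1)Ff]=\E[m_im_jFf]=\int P'_iP'_jv\,d\pi'+O(4^De^{-4L}).
\]
Replacing $\pi'$ by $\tilde\pi$ in $\int hv\,d\pi'$ changes it by at most $e^{-L}\norm h_{L^2[-1,1]}$. Together with \eqref{eq:gauss}, this yields
\[
\nu_f(P_iP_j)=\sum_a\sqrt{\omega_a}\,\langle v,\ell_a\rangle\{P'_i(z_a)P'_j(z_a)-P_i(z_a)P_j(z_a)\}+O(C^De^{-L}).
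\]
The sum defines a matrix of rank at most $2n_0+2$, which proves (ii).

Since $\norm{y^l}_*\leqslant C^{l+1}$, Lemma~\ref{lem:prop} now gives
\[
|\E[m_1^pm_l]-\E'[m_1^pm_l]|\leqslant C^{p+l+1}\delta^c .
\]
The case $l=0$ bounds the second term of \eqref{eq:key}. For the first, expand $\{m_p-P_p(m_1)\}^2$. Its terms are $m_p^2$, multiples of $m_pm_1^i$ with $i\leqslant p$, and multiples of $m_1^i$ with $i\leqslant2p$. So its expectations under the two laws differ by at most $C^{p+1}\delta^c$. It vanishes under $\Pi$, and \eqref{eq:key} follows.

\medskip\noindent\emph{Case (b).} For a finitely supported array $(c_{ij})$, the four-replicate bound \eqref{eq:transfer} and the Cauchy--Schwarz inequality give
\[
\E'\Big(\sum c_{ij}m_im_j\Big)^2\leqslant\Big\|\sum c_{ij}P_iP_j\Big\|^2_{L^2(\pi)}+2\delta\sum16^{i+j}c_{ij}^2 .
\]
Thus the map $\big(\sum c_{ij}P_iP_j,\,(\sqrt{2\delta}\,4^{i+j}c_{ij})\big)\mapsto\sum c_{ij}m_im_j$ is a contraction from a subspace of $L^2(\pi)\oplus\ell^2$ to $L^2(\Pi')$. Extend it to a contraction on the whole space, and let $J$ be its restriction to $L^2(\pi)$. Then $\norm{J(P_iP_j)-m_im_j}\leqslant\sqrt{2\delta}\,4^{i+j}$. It follows that
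\[
Z=1+\sum_p2^{-p}|Jz^p|+\delta^{-1/2}\sum_{i,j}8^{-i-j}|J(P_iP_j)-m_im_j|
\]
satisfies $\E'Z\leqslant9$.

Choose versions of the $Jz^p$ and extend linearly to polynomials. Fix $F$ with $Z<\infty$, and define
\[
\chi(h)=(Jh)(F),\qquad\nu(h)=\frac{\chi(h)-h(m_1)}{2Z}.
\]
Then $|\nu(z^p)|\leqslant2^{p-1}$. The entries $\nu(P_iP_j)$ are within $8^{i+j}\sqrt\delta$ of $\{m_im_j-P_i(m_1)P_j(m_1)\}/(2Z)$, a matrix of rank at most two. Moreover,
\[
|\chi(1)-1|\leqslant\sqrt\delta Z,\qquad|\chi((z-m_1)P_j)|\leqslant9\cdot8^j\sqrt\delta Z .
\]
Expanding $z^p$ in the $P_j$ and using \eqref{eq:sv} gives $|\chi(z^{p+1})-m_1\chi(z^p)|\leqslant C^{(p+1)^2}\sqrt\delta Z$. Hence $|\nu(z^p)|\leqslant C^{(p+1)^2}\sqrt\delta$. Lemma~\ref{lem:prop} therefore applies with $\V=\{\nu\}$ and $e^{-L}=\sqrt\delta$. Taking expectations,
\[
\E'|Jz^p-m_1^p|\leqslant C^{p+1}\delta^c .
\]
Together with $\norm{JP_p-m_p}\leqslant\sqrt{2\delta}\,4^p$, this bounds the first term of \eqref{eq:key}. Finally,
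\[
\norm{J^*1-1}^2\leqslant2-2\langle1,J1\rangle\leqslant2\sqrt{2\delta},
\]
so $\E'Jz^p=\langle z^p,J^*1\rangle=\E m_1^p+O(\delta^{1/4})$. This bounds the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The indicator $I_t$ is $\F_t$-measurable, and $\sum_tI_t\leqslant N$. So the variables $I_t\{\prod_jY_{tj}^{\alpha_j}-M_\alpha(\Pi_{X_t})\}$ are martingale differences whose sum has variance at most $N$. Let $\Omega$ be the event $\sum_tI_t=N$. By the Lipschitz property of $M_\alpha$ and Assumption~\ref{a:local},
\[
\E\big[\ind_\Omega|\hat M_\alpha-M_\alpha(\Pi_x)|\big]\leqslant N^{-1/2}+C_0|\alpha|b_n^\gamma .
\]
Summing over $\alpha$ with weights $2^{-|\alpha|}$ and applying Markov's inequality gives, for some $c>0$,
\begin{equation}\label{eq:conc}
P\{\hat\Delta(\Pi_x)>n^{-c}\}\leqslant C/\log n .
\end{equation}
Since $\Pi_x\in\mathcal C$, we have $\Delta_k(\hat\Pi,\Pi_x)\leqslant2\hat\Delta(\Pi_x)+1/n$. Part (a) follows from Theorem~\ref{thm:stable} and $\W\leqslant2$. For (b), the function $\Delta_k(\cdot,\Pi_x)$ is continuous on the compact space $\B$. By Theorem~\ref{thm:ident}(b) it vanishes only at $\Pi_x$, so it is bounded away from zero outside every neighbourhood of $\Pi_x$.
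\end{proof}

\subsection{Lower bounds and testing}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (a) and (b) we use binomial mixtures, as in \citet{teicher} and \citet{vs}. Let $q_\theta(\tau)=\ind\{\tau>\theta\}$. A mixing law that charges exactly $\theta_0<\cdots<\theta_r$ has $r$ factors and no fewer. Its loadings are, up to a linear change, the indicators of $(\theta_{l-1},\theta_l]$. For these loadings, each $d_D$ is a polynomial in $(\theta_0,\ldots,\theta_r)$. It is nonzero at $\theta_l=l/r$, by the proof of Theorem~\ref{thm:generic}. So the loadings are regular for almost every choice of points.

For $j+2$ increasing points in $[0,1]$, the weights $\prod_{l\neq i}(\theta_i-\theta_l)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $j$. Their normalized positive and negative parts therefore give two mixing laws with the same $V_j$. The mean functions $\tau\mapsto P(\theta<\tau)$ differ. With $j=2r$, both laws have $r+1$ atoms. With $j=2r+1$, they have $r+1$ and $r+2$ atoms. Almost every choice of points proves (a) and (b).

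For (c), let $f$ be an even Schwartz density whose characteristic function $\hat f$ is supported in $[-1,1]$, and let $\omega>k+1$. Put $Y_j=\xi+A_j$, with independent terms, where $\xi$ has density $f$ and the $A_j$ have density $f(y)(1\pm\cos\omega y)$. The characteristic function of $k$ replicates is
\[
\hat f\Big(\sum_jt_j\Big)\prod_j\Big[\hat f(t_j)\pm\tfrac12\{\hat f(t_j-\omega)+\hat f(t_j+\omega)\}\Big].
\]
Expand the product. A term with an odd number of shifted factors is supported where $|\sum_jt_j|\geqslant\omega-k>1$, so it contributes nothing. Hence the sign does not affect $V_k$. It does affect the mean function, which is the quantile function of $A_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Theorem~\ref{thm:est}(a), applied to the first three replicates, and \eqref{eq:meanvar}. For the lower bounds we use Le Cam's inequality: if two parameters are at distance $\eta$ and their data laws are at total variation distance $\varepsilon$, then the minimax risk is at least $\eta(1-\varepsilon)/2$.

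For $k\leqslant2$, apply the preceding construction to the points $0,1/3,2/3,1$. One law puts masses $1/4,3/4$ at $0,2/3$, and the other puts masses $3/4,1/4$ at $1/3,1$. Both have $\sigma\geqslant0$ and $\int\sigma=\sqrt3/6>\kappa$. They have the same $V_2$, and their mean functions are at $L^1$ distance $1/3$.

For $R_{n,k}$, put $v=2\tau-1$ and $q_\theta(\tau)=v+\theta(1-v^2)/2$, with $|\theta|\leqslant1/4$. The corresponding distribution on $[-1,1]$ has mean $\theta/3$ and density
\[
\tfrac12(1-2\theta y+\theta^2)^{-1/2}=\tfrac12\sum_lL_l(y)\theta^l,
\]
where the Legendre polynomials satisfy $|L_l|\leqslant1$. In the density of $k$ replicates relative to the uniform law, the coefficient of $\theta^l$ is thus at most $\binom{l+k-1}l\leqslant2^{l+k}$ in modulus.

Let $\theta$ follow either the arcsine law on $[-1/4,1/4]$ or its $M$-point Gauss quadrature, with $M=k+\lceil\log_2n\rceil+1$. These laws share their moments of order below $2M$. The two models have the same $\mu$ and $\sigma$, with $\int\sigma=1/(12\sqrt2)>\kappa$. The total variation distance between the data laws is at most $n\sum_{l\geqslant2M}2^{k-l}\leqslant1/2$. The arcsine density is bounded below, so its $W$-distance from any law with $M$ atoms is at least $c/M$. Comparing the laws of $m_1$ gives $\W\geqslant c/(3M)$, and $M\leqslant C\log n$.

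For $R^\mu_{n,k}$, put $s=1/(16\sqrt{\log n})$ and $h=s/\sqrt{(k+1)\log n}$. Let $\varphi$ be the $N(0,s^2)$ density. For $\theta\in\{0,1/2\}$, let $\Gamma_\theta$ be the law on $h(\mathbb Z+\theta)$ with masses proportional to $\varphi$. Put $Y_j=\xi+A_j$, where $\xi,A_1,\ldots,A_k$ are independent with law $\Gamma_\theta$. For both values of $\theta$, the vector $Y$ lies in $(h\mathbb Z)^k$, with probabilities
\[
\Big\{\sum_{u\in h(\mathbb Z+\theta)}\varphi(u)\Big\}^{-(k+1)}\sum_{u\in h(\mathbb Z+\theta)}\varphi(u)\prod_j\varphi(y_j-u).
\]
As a function of $u$, each summand is a multiple of a normal density with variance at least $s^2/(k+1)$. By Poisson summation, each sum equals $h^{-1}$ times the corresponding integral, up to a factor $1+O(n^{-2\pi^2})$ that is uniform in $y$. So the two laws of $n$ groups are at total variation distance $o(1)$.

Now condition $\xi$ and every $A_j$ to lie in $[-1/4,1/4]$. Since $h\leqslant1/8$, each excluded event has probability at most $CP(|N(0,s^2)|>1/8)=O(n^{-2})$. The data laws change by $O(k/n)$ in total variation. Finally, add to each group a common independent shift $\pm1/2$ with equal probabilities, which cannot increase the distance. The resulting mixing laws lie in $\M_\kappa^+$, with constant $\sigma\geqslant1/2$. By symmetry, their mean functions are the quantile functions of the truncated $\Gamma_\theta$. These differ by at least $h/2$ at every level, and $h\geqslant c/(\sqrt k\log n)$.
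\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The claim under $H_0$ follows from \eqref{eq:conc}. A law in $\B$ belongs to $\M_1$ exactly when the covariance operator of $q$ on $L^2(0,1)$ has rank at most one. This operator depends continuously on $\Pi$, so $\M_1\cap\B$ is compact. If $\Pi_x\notin\M_1$, then Theorem~\ref{thm:ident}(b) gives $\eta=\min_{\Pi\in\M_1\cap\B}\Delta_k(\Pi,\Pi_x)>0$. The test statistic is at least $\eta-\hat\Delta(\Pi_x)$, so the power tends to one by \eqref{eq:conc}. For $k\leqslant3$, Theorem~\ref{thm:sharp}(b) with $r=1$ provides a null law and an alternative which, held constant in $x$, generate the same data.
\end{proof}

\end{document}
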